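# Conditional Spatial Medians Under Poisson Noise Are Never Affine of Rank Two or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barnes, Dytso and Poor constructed priors under which the conditional median of a Poisson parameter is an affine function of the count. We show that, for Euclidean distance loss, this is a one-dimensional phenomenon. Consider the vector Poisson model with any prior that gives every count vector positive probability. Then the conditional spatial median cannot equal $Ay+b$ when $A$ has rank at least two. The limit superior of its distance from $Ay+b$ has an explicit positive lower bound that depends only on $A$. For two counts, with $A=\mathrm{diag}(a_1,a_2)$, $0<a_1,a_2<1$ and $b\ge0$, the least possible value is exactly $a_1a_2/(12\sqrt{a_1^2+a_2^2})$, and we construct a smooth prior that attains it.

## I. Introduction

When a random vector $X$ is estimated from an observation $Y$ and the loss is Euclidean distance, a Bayes estimator is a *conditional spatial median*:

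$$f(y)\in\operatorname*{argmin}_{m\in\mathbb R^d}\ \mathbb E\big[\|X-m\|\ \big|\ Y=y\big].\tag{1}$$

For $d=1$ this is a conditional median. If the minimizer is not unique, we allow any selection.

We work with the vector Poisson model

$$P_{Y|X}(y|x)=\prod_{i=1}^d\frac{x_i^{y_i}\mathrm e^{-x_i}}{y_i!},\qquad x\in[0,\infty)^d,\quad y\in\mathbb N_0^d,$$

with $0^0=1$. Throughout, a *prior* is a probability measure on $[0,\infty)^d$ that gives positive mass to $(0,\infty)^d$. This says exactly that (1) is defined for every $y$.

Affine Bayes estimators exist in each of the neighboring problems.

- For Poisson noise and squared loss, product gamma priors induce an affine conditional mean in every dimension. No other nondegenerate prior does [2, Thm. 1].
- For Gaussian noise, Gaussian priors induce a linear conditional spatial median in every dimension [3, Prop. 2]. Uniqueness and stability results for Gaussian noise appear in [3]–[5].
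- For Poisson noise and $d=1$, Barnes, Dytso and Poor [1] realize any increasing function that satisfies a summability condition as a conditional median. This includes $ay+b$ for $0<a<1/\mathrm e$ and $b>0$. They solve each finite truncation of the problem and then take a limit.

We ask whether the construction in [1], or any other, can make (1) affine when $d\ge2$. We know of no earlier result on this question.

### A. Paper Outline and Contribution

We show that an affine conditional spatial median has rank at most one. Rank one is attained by placing a prior from [1] on a ray. For higher rank we bound the distance from affinity from below, and for two counts with diagonal slopes in $(0,1)$ we find the best constant.

The obstruction is skewness. The median of a unit-scale gamma law with large shape lies about $1/3$ below its mean [6], [7]. In several dimensions the corresponding displacement depends on the direction of $y$. A change of prior can only add a gradient field to it, in logarithmic coordinates, and the displacement is not a gradient.

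Gradient conditions of this kind are familiar for smooth priors, from admissibility theory [8] and probability matching [9]. The priors in [1] are discrete, however, so the main task is to derive the condition without any regularity. Two ingredients have close precedents. The block structure in Lemma 1 is modeled on the one Brown and Farrell [10] found for quadratic loss. The use of the zeros of a Fourier transform in Lemma 6 is adapted from [3], [4].

Section II states the results, Section III proves them, and Section IV gives examples.

## II. Main Results

For $A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$, let

$$\mathsf{dev}(f;A,b)=\limsup_{\|y\|\to\infty}\|f(y)-Ay-b\|.$$

Let $r$ be the rank of $A$, and let $I$ index its nonzero rows. We say that $A$ has *block form* if there are a partition $I=B_1\cup\dots\cup B_r$ and vectors $c_1,\dots,c_r$ such that

- $c_k$ is positive on $B_k$ and zero elsewhere; and
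- the $i$th column of $A$ equals $c_k$ for every $i\in B_k$.

In that case put

$$\alpha_k=\|c_k\|,\qquad \Theta=\Big(\sum_{k=1}^r\alpha_k^{-2}\Big)^{1/2},\qquad \Delta_*(A)=\frac{r-1}{3(r+2)\,\Theta}.$$

A diagonal matrix with positive diagonal has block form, and the $\alpha_k$ are its diagonal entries.

**Theorem 1.** *Suppose that $A$ has rank $r\ge2$, and let $b\in\mathbb R^d$. Let $f$ be a conditional spatial median for any prior. If $A$ does not have block form, then $\mathsf{dev}(f;A,b)=\infty$. If it does, then*

$$\mathsf{dev}(f;A,b)\ge\Delta_*(A)>0.$$

**Corollary 1.** *If a conditional spatial median equals $Ay+b$ for all but finitely many $y$, then $\operatorname{rank}A\le1$.*

The constant is sharp in the plane.

**Theorem 2.** *Let $d=2$, $A=\mathrm{diag}(a_1,a_2)$ with $0<a_1,a_2<1$, and $b\in[0,\infty)^2$. There is a prior with a smooth positive density on $(0,\infty)^2$ whose conditional spatial median is unique and satisfies*

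$$\mathsf{dev}(f;A,b)=\Delta_*(A)=\frac{a_1a_2}{12\sqrt{a_1^2+a_2^2}}.$$

## III. Proof

The letters $c,C$ denote positive constants that may change from line to line. We write $\mathbf 1_i$ for the $i$th unit vector, $\mathbf 1$ for the all-ones vector, and $x^y=\prod_i x_i^{y_i}$. We set $0/0=0$.

### A. Orthogonality Condition and the Form of the Matrix

Let $\mathrm d\mu=\mathrm e^{-\sum_i x_i}\mathrm dP_X$. The first-order condition for (1) is

$$\int U(x,y)\,x^y\,\mathrm d\mu(x)=0.\tag{2}$$

Here $U(x,y)=(f(y)-x)/\|f(y)-x\|$ for $x\ne f(y)$, and $U(f(y),y)$ is a suitable vector of norm at most one. Also, $f(y)$ lies in the closed convex hull of the support of the prior.

**Lemma 1.** *If $f(y)-Ay$ is bounded, then $A$ has block form.*

*Proof.* The entries of $A$ are nonnegative because $f\ge0$. Put $M(y)=\int x^y\mathrm d\mu$ and

$$m_i(y)=M(y+\mathbf 1_i)/M(y)=\mathbb E[X_i|Y=y].$$

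Since $c^{1+\sum_i y_i}\le M(y)\le\prod_i y_i!$, we have $|\log M|\le Cn\log n$ on $[0,4n]^d$. Moreover,

$$\log m_i(y+\mathbf 1_i)-\log m_i(y)=\log\Big(1+\frac{\mathrm{Var}(X_i|Y=y)}{m_i(y)^2}\Big)\ge0.\tag{3}$$

Thus $\log M$ is convex along coordinate lines, and $|\log m_i|\le C\log n$ on $[n,3n]^d$.

Sum (3) along the coordinate lines of $[n,2n]^d$. Outside a fraction $O(n^{-1/2}\log n)$ of its lattice points, $\mathrm{Var}(X_i|Y=y)\le n^{-1/2}m_i(y)^2$ for all $i$. At those points, Jensen's inequality and (1) give

$$\|f-m\|\le\mathbb E[\|X-f\|\,|\,Y=y]\le\mathbb E[\|X-m\|\,|\,Y=y]\le n^{-1/4}\|m\|,$$

so $m(y)=Ay+O(n^{3/4})$. Hence, for $i\in I$,

$$\log\big(m_i(\lfloor nu\rfloor)/n\big)\to\log(Au)_i\quad\text{in }L^1([1,2]^d).$$

Take logarithms in the identity $m_i(y)m_j(y+\mathbf 1_i)=m_j(y)m_i(y+\mathbf 1_j)$ and sum by parts against a smooth test function. In the limit, $\partial_j\log(Au)_i=\partial_i\log(Au)_j$. Therefore

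$$A_{ij}(Au)_j=A_{ji}(Au)_i\qquad\text{for all }i,j\in I\text{ and all }u.\tag{4}$$

Next, suppose that column $i$ is zero, so that $f(n\mathbf 1_i)$ is bounded. If $X_i$ were unbounded, then $X_i\to\infty$ in probability given $Y=n\mathbf 1_i$, and so $U+X/\|X\|\to0$ in probability. This contradicts (2), because $\langle\mathbf 1,X\rangle\ge\|X\|$. Thus $X_i$ and $f_i$ are bounded, and row $i$ is zero.

Each $i\in I$ therefore has some $j\in I$ with $A_{ji}>0$. For any such pair, (4) shows that $A_{ij}>0$ and that rows $i$ and $j$ are proportional. In particular, $A_{ii}>0$. So the condition $A_{ij}>0$ defines an equivalence relation on $I$.

Within a class, the coefficient of $u_j$ in (4) gives $A_{ji}=A_{jj}$. The columns indexed by a class thus coincide and are supported on that class. The rows in a class are proportional, so the number of classes is the rank. ∎

### B. The Skewness Correction

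Fix $r\ge2$ and $\alpha_1,\dots,\alpha_r>0$. For $u\in(0,\infty)^r$, let $\sigma_k=\alpha_k\sqrt{u_k}$ and $W=(\sigma_k\xi_k)_{k\le r}$, where the $\xi_k$ are independent standard normal variables. Let $\gamma_u$ be the density of $W$, and put $\theta=W/\|W\|$. Define

$$H_k(u)=\mathbb E\frac{\xi_k^2}{\|W\|},\qquad \delta_k(u)=\frac{\mathbb E[\theta_k^4\|W\|]}{3\,\mathbb E[\theta_k^2\|W\|]},\qquad D(u)=\sum_{k}\delta_k(u).$$

These functions are smooth and positive, $\delta_k\le1/3$, and $\delta_k(tu)=\delta_k(u)$ for $t>0$. Note that $3\delta_kH_k=\mathbb E[\sigma_k^2\xi_k^4/\|W\|^3]$. Gaussian integration by parts and differentiation under the expectation give

$$\mathbb E[\xi_k\theta_k]=\sigma_kH_k,\qquad \mathbb E[(\xi_k^3-3\xi_k)\theta_k]=-3\sigma_k\delta_kH_k,\qquad u_k\partial_kH_k=-\tfrac32\delta_kH_k.\tag{5}$$

**Lemma 2.**

1. *If all $\sigma_k$ are equal, then $D=r/(r+2)$.*
2. *If $\sigma=(1,\eta,\dots,\eta)$ and $\eta\to0$, then $\delta_1\to1/3$ and $\delta_k\to0$ for $k\ge2$.*
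3. *If $r=2$, then $1/3\le D\le1/2$ everywhere.*

*Proof.* In part 1, $\theta$ is uniform on the sphere and independent of $\|W\|$. The claim follows from $\mathbb E\theta_k^2=1/r$ and $\mathbb E\theta_k^4=3/(r(r+2))$.

In part 2, $\delta_1\to1/3$ by dominated convergence. For $k\ge2$ we have $H_k\to\mathbb E[\xi_k^2/|\xi_1|]=\infty$, whereas

$$3\delta_kH_k\le\mathbb E\Big[\eta^2\xi_k^4\int_{\mathbb R}(w^2+\eta^2\xi_k^2)^{-3/2}\mathrm dw\Big]=2.$$

For part 3, assume $\sigma_1\ge\sigma_2$ and write $\theta=(\cos\varphi,\sin\varphi)$. Let $\tilde{\mathbb E}$ denote expectation under the law reweighted by $\|W\|$. Substituting $\theta_1^2=(1+\cos2\varphi)/2$ gives

$$3D=1+\frac{\widetilde{\mathrm{Var}}(\cos2\varphi)}{1-(\tilde{\mathbb E}\cos2\varphi)^2}.$$

Thus $D\ge1/3$, and $D\le1/2$ is equivalent to $\tilde{\mathbb E}\cos4\varphi\le(\tilde{\mathbb E}\cos2\varphi)^2$.

In polar coordinates, the reweighted density of $\varphi$ is proportional to $|1-\zeta\mathrm e^{2\mathrm i\varphi}|^{-3}$, where $\zeta=(\sigma_1-\sigma_2)/(\sigma_1+\sigma_2)$. The Taylor coefficients of $(1-\zeta t)^{-3/2}$ form a log-concave sequence, since their successive ratios are $\zeta(j+3/2)/(j+1)$. The sequence $(\tilde{\mathbb E}\cos2j\varphi)_{j\in\mathbb Z}$ is proportional to the convolution of this sequence with its reflection. Convolution preserves log-concavity [11], and log-concavity at $j=1$ is the required inequality. ∎

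### C. A Truncated Version of Theorem 1

We prove that the obstruction already appears on a finite set of observations that does not depend on the prior. By contrast, the truncated scalar problem in [1, Thm. 3] always has a solution.

**Theorem 3.** *Let $A$ have block form and rank $r\ge2$. Let $b\in\mathbb R^d$ and $0\le\Delta<\Delta_*(A)$. There are $L>1$ and $n_0$, depending only on $(A,b,\Delta)$, such that for $n\ge n_0$ no prior has a conditional spatial median satisfying*

$$\|f(y)-Ay-b\|\le\Delta\tag{6}$$

*for all $y$ that vanish off $I$ and have $\sum_{i\in B_k}y_i\in[n/L,nL]$ for every $k$.*

The proof occupies this subsection and the next. Fix $L$, to be chosen at the end, and put $J_0=[1/L,L]$ and $J=J_0^r$. Suppose that (6) holds for infinitely many $n$, with a prior that may depend on $n$. All estimates below are for large $n$ and are uniform in the prior and in $x$. A *cube* means a set $[l,l']^r\subset\operatorname{int}J$ with $l<l'$.

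**An auxiliary channel.** For $x\in[0,\infty)^d$, define

$$z_k=\langle c_k,x\rangle/\alpha_k^2,\qquad u=z/n,\qquad v=x-\sum_kz_kc_k.$$

The vector $v$ is orthogonal to every $c_k$. It vanishes when $A$ is invertible.

Under $\mathbb P_x$, let the $Y_i$ be independent Poisson variables with means $c_{k,i}x_i/\alpha_k^2$ for $i\in B_k$, and let $Y_i=0$ for $i\notin I$. The sums $S_k=\sum_{i\in B_k}Y_i$ are then independent Poisson variables with means $z_k$. Put

$$R=\sum_k(S_k-z_k)c_k-v,\qquad e(y)=f(y)-Ay,$$

so that $f(Y)-x=R+e(Y)$. In this subsection and the next, a subscript $k$ or $j$ on $R,U,e,b$ denotes the component along $c_k/\alpha_k$ or $c_j/\alpha_j$. For example, $R_k=\alpha_k(S_k-z_k)$.

On the event $\{S\in nJ\}$ the vector $e(Y)$ is bounded. There $U=U(x,Y)$ satisfies

$$U=\frac R{\|R\|}+O\Big(\frac1{1+\|R\|}\Big),\tag{7}$$

and, when $\|R\|\ge1$,

$$U=\frac R{\|R\|}+\frac e{\|R\|}-\frac{\langle R,e\rangle R}{\|R\|^3}+O(\|R\|^{-2}).\tag{8}$$

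Define the weight

$$\omega_n(x)=\mathbb E_x\frac{1\{S\in nJ\}}{\sqrt n+\|R\|}.$$

For each $y$, the function $\mathrm e^{\sum_kz_k}\mathbb P_x(Y=y)$ is a constant multiple of $x^y$. We can therefore choose a multiple $\nu_n$ of $\mathrm e^{\sum_kz_k}\mu$ such that $Q_n=\omega_n\nu_n$ is a probability measure. By (2), every finitely supported *test vector* $V(y)$ satisfies

$$\int\mathbb E_x\langle V(Y),U\rangle\,\mathrm d\nu_n(x)=0.\tag{9}$$

**Lemma 3.** *Let $K,K'$ be cubes with $K\subset\operatorname{int}K'$. Write $\omega^K(x)=\mathbb E_x[1\{S\in nK\}/(1+\|R\|)]$, and define $\omega^J$ likewise.*

1. *For all $x$, $\omega^J\le C\omega_n$.*
2. *If $u\in J$, then $\omega_n\asymp(\sqrt n+\|v\|)^{-1}$. If $u\in K$, then $\omega^K\ge c\,\omega_n$.*
3. *If $u\notin K'$, then $(1+\|z\|)\,\omega^K\le\mathrm e^{-cn}\omega_n$.*

*Proof.* Part 1 is immediate if $\|R\|\ge\sqrt n$ at every lattice point of $nJ$. Otherwise, $z$ is within $C\sqrt n$ of $nJ$ and $\|v\|\le\sqrt n$. Then $\omega_n\ge cn^{-1/2}$ by the central limit theorem. Since $r\ge2$,

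$$\omega^J\le n^{-1/2}+Cn^{-r/2}\sum_{\|s-z\|\le C\sqrt n}\frac1{1+\|s-z\|}\le Cn^{-1/2}.$$

Part 2 follows from $\|R\|\ge\|v\|$ and the central limit theorem.

For part 3, choose $k$ with $u_k$ outside the side of $K'$. If some coordinate lies above that side, take the largest. Shift $s_k$ toward $z_k$ by $\lfloor\eta n\rfloor$ steps, with $\eta>0$ small and fixed. This maps $nK$ into $nJ$. Each step multiplies the Poisson probability by at least $\max(1+c,\,cz_k/n)$. Hence

$$(1+\|z\|)\,\mathbb P_x(S\in nK)\le\mathrm e^{-cn}\,\mathbb P_x(S\in nJ).$$

Finally, $1+\|R\|$ and $\sqrt n+\|R\|$, evaluated at any two points of $nJ$, agree within a factor $Cn$. ∎

We also need some scalar estimates. Condition on $(S_j)_{j\ne k}$ and put $t^2=\|R\|^2-R_k^2$, so that $t\ge\|v\|$. Then

$$\frac{R_k}{\|R\|}=h(T),\qquad T=S_k-z_k,\qquad h(w)=\frac{\alpha_kw}{\sqrt{\alpha_k^2w^2+t^2}}.$$

If $u_k\in J_0$, then uniformly in $t\ge0$,

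$$|\mathbb Eh(T)|\le\frac C{\sqrt n+t},\qquad \mathbb E|h(T)|\le\frac{C\sqrt n}{\sqrt n+t},\qquad \mathbb E[Th(T)]\le\frac{Cn}{\sqrt n+t}.\tag{10}$$

The last two bounds follow from $|h(w)|\asymp|w|/(|w|+t)$. For the first, the nonuniform Berry–Esseen inequality [12, Ch. V] gives

$$|\mathbb P(T\le w\sqrt{z_k})-\mathbb P(\xi_1\le w)|\le Cn^{-1/2}(1+|w|)^{-3}.$$

Since $h$ is odd and has total variation two, this gives $|\mathbb Eh(T)|\le C/\sqrt n$. Since $h$ is $\alpha_k/t$-Lipschitz, it also gives $|\mathbb Eh(T)|\le C/t$.

The next lemma shows that $Q_n$ keeps mass in the interior of $J$ and near the range of $A$.

**Lemma 4.**

1. *There is a cube $K$ such that $Q_n(u\in K)\ge1/2$ for all large $n$.*
2. *For every cube $K$, $Q_n(u\in K,\ \|v\|>n^{1/3})\to0$.*

*Proof of part 1.* Fix a small $\varepsilon>0$ and let $J_\varepsilon=[1/L+\varepsilon,L-\varepsilon]$. Let $g$ vanish off $J_0$ and interpolate linearly the values $1,2,-2,-1$ at the points $1/L,\ 1/L+2\varepsilon,\ L-2\varepsilon,\ L$. We claim that for $n\ge n(\varepsilon)$ and all $z_k,t\ge0$,

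$$\mathbb E[g(S_k/n)h(T)]\ge\Big(\frac c\varepsilon1\{u_k\notin J_\varepsilon\}-C\Big)\,\mathbb E\frac{1\{S_k\in nJ_0\}}{\sqrt n+|T|+t},\tag{11}$$

where $c,C$ do not depend on $\varepsilon$.

First suppose that $u_k\in J_0$. The last expectation in (11) is then of order $(\sqrt n+t)^{-1}$. Let $\tilde g$ equal $g$ on $J_0$, $1$ to its left, and $-1$ to its right. Replacing $g$ by $\tilde g$ can only decrease the left side of (11). Write

$$\tilde g(S_k/n)=\tilde g(u_k)+\rho T/n,$$

where $\rho$ is a difference quotient. We always have $\rho\ge-C$ and $Th(T)\ge0$. So (10) gives the lower bound $-C/(\sqrt n+t)$.

If also $u_k\notin J_\varepsilon$, consider the event that $\sqrt n\le|T|\le2\sqrt n$ and $T$ points toward the middle of $J_0$. It has probability at least $c$. On it, $\rho=1/(2\varepsilon)$ and $Th(T)\ge cn/(\sqrt n+t)$. This proves (11) in the first case.

Now suppose that $u_k\notin J_0$. The case $z_k=0$ is trivial. Otherwise, let $s_0$ be the nearer endpoint of $nJ_0$, put $\ell=|z_k-s_0|$, and condition on $S_k\in nJ_0$.

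By the monotone likelihood ratio property, $|S_k-s_0|$ is stochastically smaller than it is when $z_k=s_0$. So $|S_k-s_0|\le C\sqrt n$ with probability at least $3/4$, and $S_k$ lies in the far half of $nJ_0$ with probability at most $\mathrm e^{-cn}$. Also, $|T|\ge n^{1/4}$ with probability at least $3/4$. This is automatic if $\ell\ge n^{1/4}$, and otherwise the conditional point masses are $O(n^{-1/2})$.

With conditional probability at least $1/2$, therefore,

$$gh\ge\frac{c\,(n^{1/4}+\ell)}{\sqrt n+\ell+t}.$$

On the near half of $nJ_0$ we have $gh\ge0$. On the far half, $|gh|\le C(n+\ell)/(\sqrt n+\ell+t)$. Since $|T|\ge\ell$, the left side of (11) is at least $cn^{1/4}$ times the last expectation. This proves (11).

Apply (9) with $V=1\{S\in nJ\}\,g(S_k/n)\,c_k/\alpha_k$. By (7), (11) and Lemma 3(1),

$$0\ge(c/\varepsilon)\,Q_n(u_k\notin J_\varepsilon)-C.$$

Taking $\varepsilon$ small and $K=J_\varepsilon^r$ proves part 1.

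*Proof of part 2.* Let $\hat v_i=\alpha_k^2Y_i/c_{k,i}-S_kc_{k,i}$ for $i\in B_k$, and let $\hat v_i=\sqrt n$ for $i\notin I$. The vector $\hat v$ is orthogonal to every $c_k$, so $\langle\hat v,R\rangle=-\langle\hat v,v\rangle$. We apply (9) with $V=1\{S\in nK\}\hat v$. Choose $K'$ as in Lemma 3.

Suppose that $u\in K'$ and $S\in nK$. Given $S$, the counts in each block are multinomial. For $i\in B_k$ this gives

$$\mathbb E_x[\hat v_i|S]=(S_k/z_k)\,v_i,\qquad \mathrm{Var}_x(\hat v_i|S)\le Cn.$$

For $i\notin I$ we have $v_i=x_i\ge0$. Hence, by (7),

$$\mathbb E_x[\langle\hat v,U\rangle|S]\le\frac{C\sqrt n+C\|v_I\|-c\|v_I\|^2-\sqrt n\,\|v_{I^c}\|}{1+\|R\|}\le\frac{C\sqrt n-cn^{2/3}1\{\|v\|>n^{1/3}\}}{1+\|R\|}.$$

If $u\notin K'$, the bounds $\|\hat v\|\le Cn$, $\|v_I\|\le C\|z\|$ and $v_{I^c}\ge0$ give

$$\langle\hat v,U\rangle\le Cn\,(1+\|z\|)/(1+\|R\|).$$

Now (9) and Lemma 3 yield $Q_n(u\in K,\ \|v\|>n^{1/3})\le Cn^{-1/6}$. ∎

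### D. Passing to the Limit

Restrict $n^{-1/2}\nu_n$ to $\{u\in J,\ \|v\|\le n^{1/3}\}$, and let $\lambda_n$ be its image under $x\mapsto u$. By Lemmas 3(2) and 4, $\lambda_n(J)\le C$, and $\lambda_n(K)\ge c$ for some cube $K$. Along a subsequence, $\lambda_n$ therefore converges weakly to a measure $\lambda$ with $\lambda(\operatorname{int}J)>0$. We derive a differential equation for $\lambda$.

Extend functions on $\mathbb Z^r$ to $\mathbb R^r$ by rounding to the nearest lattice point. For a kernel $\Phi(u,w)$ and a bounded lattice function $g$, put

$$\mathcal T_n[\Phi,g](u)=\int_{\mathbb R^r}\Phi(u,w)\,g\big(nu+\sqrt n\,(w_j/\alpha_j)_{j\le r}\big)\,\mathrm dw.$$

We use the kernels $\gamma=\gamma_u(w)$ and

$$F_k=\gamma_u(w)\frac{w_k}{\|w\|},\qquad G_{kj}=\gamma_u(w)\Big(\frac{1\{j=k\}}{\|w\|}-\frac{w_kw_j}{\|w\|^3}\Big).$$

Since $r\ge2$, each is a continuous function of $u$ with values in $L^1(\mathbb R^r)$. By symmetry, Gaussian integration by parts and (5),

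$$\int G_{kj}(u,w)\,\mathrm dw=1\{j=k\}\,H_k(u).\tag{12}$$

For $s\in nJ$, let $\bar e(s)$ be the mean of $e(Y)$ when each $s_k$ is split multinomially over $B_k$ with probabilities $c_{k,i}^2/\alpha_k^2$, independently across blocks. Set $\bar e(s)=b$ elsewhere. By (6), $\|\bar e-b\|\le\Delta$.

**Lemma 5.** *Let $\psi\in C_c^\infty(\operatorname{int}J)$, and let $g_n$ be uniformly bounded lattice functions. For each $k$,*

$$\int\Big\{\alpha_kH_k\big(u_k\partial_k\psi-\tfrac12\delta_k\psi\big)+\psi\sum_j\mathcal T_n[G_{kj},\bar e_j]\Big\}\,\mathrm d\lambda_n\to0,\tag{13}$$

$$\int\psi\,\mathcal T_n[F_k,g_n]\,\mathrm d\lambda_n\to0.\tag{14}$$

*Proof.* Apply (9) with the two test vectors

$$\psi(S/n)\,c_k/\alpha_k\qquad\text{and}\qquad n^{-1/2}\psi(S/n)\,g_n(S)\,c_k/\alpha_k.$$

Choose cubes with $\operatorname{supp}\psi\subset K\subset\operatorname{int}K'$.

On $\{S\in nK\}$ we have $|U_k|\le C(n+\|z\|)/(1+\|R\|)$. By Lemma 3(3), the region $u\notin K'$ contributes $o(1)$ to (9). For $u\in K'$, both integrands in (9) are $O(\omega_n)$, by (7), (10) and Lemma 3. By Lemma 4(2), the region $u\in K'$, $\|v\|>n^{1/3}$ also contributes $o(1)$.

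It remains to treat $u\in K'$ with $\|v\|\le n^{1/3}$. We show that there $\sqrt n\,\mathbb E_x[\psi(S/n)U_k]$ and $\mathbb E_x[\psi(S/n)g_n(S)U_k]$ equal the integrands of (13) and (14), up to a uniform $o(1)$.

Put $w_j=\alpha_j(s_j-z_j)/\sqrt n$ and $\xi_j=w_j/\sigma_j$. The range $\|w\|>\log n$ has probability $o(1/n)$. On the remaining range, Stirling's formula gives

$$\mathbb P_x(S=s)\,\psi(s/n)=\frac{\prod_j\alpha_j}{n^{r/2}}\,\gamma_u(w)\Big[\psi(u)+\frac1{\sqrt n}\sum_j\Big(\sqrt{u_j}\,\xi_j\,\partial_j\psi(u)+\frac{\xi_j^3-3\xi_j}{6\sqrt{u_j}}\,\psi(u)\Big)+o(n^{-1/2})\Big].\tag{15}$$

Also, $R_k/\|R\|=w_k/\sqrt{\|w\|^2+\tau^2}$, where $\tau=\|v\|/\sqrt n\to0$. The leading term of (15), together with (7), already gives (14).

For (13), first sum (15) against $R_k/\|R\|$. The leading term is $\psi(u)$ times a midpoint Riemann sum, of mesh $O(n^{-1/2})$, for the odd function

$$\gamma_u(w)\,w_k\big/\sqrt{\|w\|^2+\tau^2}.$$

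This function is bounded, and its second derivatives are at most $C\mathrm e^{-c\|w\|^2}\|w\|^{-2}$, uniformly in $\tau$. Cells within $Cn^{-1/2}$ of the origin contribute an error $O(n^{-r/2})$, and the other cells contribute $O(n^{-1}\log n)$. The sum is therefore $o(n^{-1/2})$. This step uses $r\ge2$: in one dimension the lattice error has the same order as the skewness.

The next term of (15), multiplied by $\sqrt n$, gives a Riemann sum that converges to a Gaussian integral. Only $j=k$ survives by symmetry. By (5), the limit is $\alpha_kH_k(u_k\partial_k\psi-\delta_k\psi/2)$.

It remains to sum against $U_k-R_k/\|R\|$. Under $\mathbb P_x$, the multinomial probabilities given $S$ are $c_{k,i}^2/\alpha_k^2+O(n^{-2/3})$. With $O(n)$ trials, the relative entropy from the law defining $\bar e$ is $O(n^{-1/3})$. Pinsker's inequality then gives

$$\mathbb E_x[e(Y)|S=s]=\bar e(s)+o(1).$$

Fix $\eta>0$. On $\|w\|>\eta$, equations (8) and (15) show that $\sqrt n$ times the sum differs by $o(1)$ from the corresponding part of $\psi\sum_j\mathcal T_n[G_{kj},\bar e_j]$. On $\|w\|\le\eta$, both quantities are $O(\eta^{r-1})+o(1)$, by (7) and the lattice sum in the proof of Lemma 3(1). Letting $\eta\to0$ proves (13). ∎

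Both $\bar e$ and $\lambda_n$ may oscillate on small scales. The next lemma shows that these oscillations cannot detect the shape of the kernels $G_{kj}$.

**Lemma 6.** *The limit (14) remains true when $F_k$ is replaced by any continuous map $u\mapsto\Phi(u,\cdot)\in L^1(\mathbb R^r)$ with $\int\Phi(u,w)\,\mathrm dw=0$ for all $u$.*

*Proof.* We use the Wiener–Ditkin theorem [13, Secs. 7.1–7.2]. It states that if the Fourier transforms of a closed translation-invariant subspace of $L^1(\mathbb R^r)$ have the origin as their only common zero, then the subspace consists of all functions with integral zero.

Insert the formula

$$\|w\|^{-1}=\sqrt{2/\pi}\int_0^\infty\mathrm e^{-t^2\|w\|^2/2}\,\mathrm dt$$

into $F_k(u,\cdot)$. Its Fourier transform at $\zeta$ is then $-\mathrm i\zeta_k$ times a positive number. So the origin is the only common zero for $F_1(u,\cdot),\dots,F_r(u,\cdot)$.

Fix $u_0$ and $\eta>0$. By the theorem, $\Phi(u_0,\cdot)$ is within $\eta$ in $L^1$ of a finite linear combination of translates of the $F_k(u_0,\cdot)$. For $u$ near $u_0$, the same coefficients and translations, applied to the $F_k(u,\cdot)$, approximate $\Phi(u,\cdot)$ within $2\eta$.

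The limit (14) holds for each fixed translate of $F_k$. To see this, translate $g_n$ by the nearest corresponding lattice vector and use the continuity of translation in $L^1$. A smooth partition of unity on $\operatorname{supp}\psi$ now gives

$$\limsup_n\Big|\int\psi\,\mathcal T_n[\Phi,g_n]\,\mathrm d\lambda_n\Big|\le C\eta,$$

and $\eta$ is arbitrary. ∎

*Proof of Theorem 3.* By (12) and Lemma 6, we may replace the sum over $j$ in (13) by $H_k\mathcal T_n[\gamma,\bar e_k]$. The vector $(\mathcal T_n[\gamma,\bar e_k])_k$ lies within distance $\Delta$ of $(b_k)_k$. Along a further subsequence, therefore,

$$\mathcal T_n[\gamma,\bar e_k]\,\lambda_n\to\beta_k\lambda\ \text{ weakly},\qquad \sum_k(\beta_k-b_k)^2\le\Delta^2\quad\lambda\text{-a.e.}$$

Pass to the limit in (13), replace $\psi$ by $\psi/H_k$, and use the last identity in (5). This gives

$$\int\big\{u_k\partial_k\psi+(\delta_k+\beta_k/\alpha_k)\,\psi\big\}\,\mathrm d\lambda=0.$$

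Let $\tilde\lambda$ be the image of $\lambda$ under $t=\log u$, taken coordinatewise. In the sense of distributions on $(-\log L,\log L)^r$,

$$\partial_{t_k}\tilde\lambda=(\delta_k+\beta_k/\alpha_k)\,\tilde\lambda.\tag{16}$$

The coefficients in (16) are bounded by

$$C_0=1/3+(\|b\|+\Delta)/\min_k\alpha_k,$$

which does not depend on $L$. Convolve $\tilde\lambda$ with a nonnegative mollifier of small radius $\eta$. On a slightly smaller cube, the result $p$ is not identically zero and satisfies $|\partial_kp|\le C_0p$. By Grönwall's inequality, $p>0$ there. With $b_*=\sum_kb_k/\alpha_k$, the Cauchy–Schwarz inequality gives

$$|\partial_k\log p|\le C_0,\qquad\Big|\sum_k\partial_k\log p(t)-b_*-D(\mathrm e^t)\Big|\le\Delta\Theta+o_\eta(1).\tag{17}$$

We now choose $L$. Since

$$2\Delta\Theta<2\Delta_*(A)\,\Theta=\frac r{r+2}-\frac13,$$

Lemma 2 provides $t,t'\in\mathbb R^r$ with $D(\mathrm e^t)-D(\mathrm e^{t'})>2\Delta\Theta$. Choose $N$ so that

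$$N\big(D(\mathrm e^t)-D(\mathrm e^{t'})-2\Delta\Theta\big)>2C_0\|t-t'\|_1.\tag{18}$$

Then choose $L$ so that $(-\log L,\log L)^r$ contains the parallelogram with vertices $t,\ t+N\mathbf 1,\ t'+N\mathbf 1,\ t'$. These choices depend only on $(A,b,\Delta)$.

The integral of $\nabla\log p$ around the parallelogram is zero. The function $D$ is constant along each of the two sides parallel to $\mathbf 1$. Apply the second bound in (17) on those sides and the first bound on the other two, and let $\eta\to0$. The result is

$$N\big(D(\mathrm e^t)-D(\mathrm e^{t'})\big)\le2N\Delta\Theta+2C_0\|t-t'\|_1,$$

which contradicts (18). ∎

### E. Proof of Theorem 1

If $\mathsf{dev}(f;A,b)<\infty$, then $f(y)-Ay$ is bounded, and $A$ has block form by Lemma 1. If $\mathsf{dev}(f;A,b)<\Delta<\Delta_*(A)$, then (6) holds for all $y$ of sufficiently large norm. This contradicts Theorem 3. Corollary 1 follows at once. ∎

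### F. Proof of Theorem 2

Now $d=r=2$ and $\alpha_k=a_k\in(0,1)$. Let $q_1,q_2$ be smooth positive functions on $(0,\infty)^2$ that depend only on $z_1/z_2$. Assume that they have positive limits as this ratio tends to $0$ or $\infty$, and that $q_1+q_2$ equals a constant $q$. The function

$$\Lambda(z)=q\log z_2+\int_1^{z_1/z_2}q_1(t,1)\,\frac{\mathrm dt}t$$

satisfies $z_k\partial_k\Lambda=q_k$. Let $X=(a_1Z_1,a_2Z_2)$, where $Z$ has density proportional to

$$\frac1{z_1z_2}\exp\big(\Lambda(z)-(1-a_1)z_1-(1-a_2)z_2\big).\tag{19}$$

This is integrable, because $\mathrm e^{\Lambda(z)}\le\prod_k\max(z_k^c,z_k^C)$.

**Lemma 7.** *For the prior (19), the conditional spatial median is unique. Suppose that $\|y\|\to\infty$ and $y_2/y_1\to\rho\in[0,\infty]$. Then*

$$f_k(y)/a_k-y_k\to q_k^*-\delta_k^*,$$

*where $q_k^*$ and $\delta_k^*$ are the limits of $q_k(z)$ and $\delta_k(z)$ as $z_2/z_1\to\rho$.*

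*Proof.* By symmetry and passage to subsequences, assume that $y_1\ge y_2$ and that $y_2$ is constant or tends to infinity. Probabilities involving $Z$ refer to the posterior, whose density is proportional to

$$\mathrm e^{\Lambda(z)}\prod_kz_k^{y_k-1}\mathrm e^{-z_k}.$$

The objective in (1) is therefore strictly convex and continuously differentiable. Put $m_k=a_k(y_k+\beta_k)$ and

$$\Gamma_k(\beta)=\mathbb E\big[(X_k-m_k)/\|X-m\|\big].$$

It suffices to show that, uniformly for bounded $\beta$,

$$\Gamma_k(\beta)=N_k\,\big(q_k^*-\delta_k^*-\beta_k+o(1)\big)\quad\text{for some }N_k=N_k(y,\beta)>0.\tag{20}$$

Indeed, consider any small square centered at $q^*-\delta^*$. By (20), $\Gamma_k$ eventually has opposite signs on the two sides normal to the $k$th axis. The Poincaré–Miranda theorem then places a zero of $\Gamma$ in the square.

Let $j$ be the index other than $k$. Given $Z_j$, the logarithmic derivative of the density of $Z_k$ is

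$$(y_k-1+q_k(z))/z_k-1.\tag{21}$$

So this law lies between the gamma laws of shapes $y_k+c$ and $y_k+C$ in likelihood ratio order. Together with (21), this has two consequences.

- The probability that $|Z_k-y_k|>y_1^{2/3}$ is $o(y_1^{-10})$, even conditionally on $Z_j$. Off these events, $q_k(Z)\to q_k^*$ uniformly.
- The density of $Z_1$ is at most $Cy_1^{-1/2}$ everywhere, and at least $cy_1^{-1/2}$ within $2\sqrt{y_1}$ of $y_1$.

*The case $y_k\to\infty$.* Put $\xi=(Z_k-y_k-\beta_k)/\sqrt{y_k}$. Expand (21) on $|\xi|\le\log y_k$ and bound the tails by the gamma comparison. Uniformly for $|Z_j-y_j|\le y_1^{2/3}$, the conditional density of $\xi$ is

$$\frac{\mathrm e^{-\xi^2/2}}{\sqrt{2\pi}}\Big[1+\frac1{\sqrt{y_k}}\Big(\frac{\xi^3-3\xi}3+(q_k^*-\beta_k)\,\xi\Big)\Big],$$

with an error $o(y_k^{-1/2})$ in $L^1((1+|\xi|)\,\mathrm d\xi)$.

Let $\tau=|X_j-m_j|/(a_k\sqrt{y_k})$. The integrand of $\Gamma_k$ is $\xi/\sqrt{\xi^2+\tau^2}$, whose absolute value is at most $C(1+|\xi|)/(1+\tau)$. For a standard normal $\xi_0$, define

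$$\kappa_1(t)=\mathbb E\frac{\xi_0^2}{(\xi_0^2+t^2)^{1/2}}\asymp\frac1{1+t},\qquad \kappa_3(t)=\mathbb E\frac{\xi_0^4}{(\xi_0^2+t^2)^{3/2}}\asymp\frac1{(1+t)^3}.$$

Integrating by parts as in (5), we obtain

$$\sqrt{y_k}\,\Gamma_k=\big(q_k^*-\beta_k+o(1)\big)\,\mathbb E\kappa_1(\tau)-\tfrac13\,\mathbb E\kappa_3(\tau).$$

The excluded values of $Z_j$ are negligible because $\mathbb E\kappa_1(\tau)\ge cy_1^{-1/2}$. To get (20), it remains to check that $\mathbb E\kappa_3(\tau)/\mathbb E\kappa_1(\tau)\to3\delta_k^*$.

- If $\rho>0$, then $\tau$ converges in law to $\sigma_j|\xi_0|/\sigma_k$, evaluated at $u=(1,\rho)$. The claim is then the definition of $\delta_k$.
- If $\rho=0$ and $k=1$, then $\tau\to0$ in probability. The ratio tends to $1$, which equals $3\delta_1^*$ by Lemma 2.
- If $\rho=0$ and $k=2$, put $\ell=\sqrt{y_1/y_2}\to\infty$. The density bounds for $Z_1$ give $\mathbb E\kappa_3(\tau)\le C/\ell$ and $\mathbb E\kappa_1(\tau)\ge c(\log\ell)/\ell$. The ratio tends to $0=3\delta_2^*$.

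*The case $k=2$ with $y_2$ constant.* Here $\rho=0$ and $\delta_2^*=0$. The conditional moments of $Z_2$ are bounded. For $|Z_1-y_1|\le y_1^{2/3}$, integration by parts gives

$$\mathbb E[Z_2|Z_1]=y_2+\mathbb E[q_2(Z)|Z_1]=y_2+q_2^*+o(1).$$

Put $t=|X_1-m_1|/a_2$. For $t\ge1$, use $w/\sqrt{w^2+t^2}=w/t+O(|w|^3/t^3)$ with $w=Z_2-y_2-\beta_2$. This gives

$$\Gamma_2=\big(q_2^*-\beta_2+o(1)\big)\,\mathbb E\big[t^{-1}1\{t\ge1\}\big]+O\big(\mathbb E\min(1,t^{-3})\big).$$

The first expectation is at least $cy_1^{-1/2}\log y_1$, and the second is at most $Cy_1^{-1/2}$. This proves (20). ∎

To finish the proof of Theorem 2, let $p_k=a_k^{-2}/\Theta^2$, so that $p_1+p_2=1$. Choose

$$q_k(z)=\frac{b_k}{a_k}+\delta_k(z)+p_k\Big(\frac5{12}-D(z)\Big).\tag{22}$$

The sum $q_1+q_2$ is constant, and the required limits exist by Lemma 2(2). With $j$ the other index,

$$q_k\ge(1-p_k)\,\delta_k+p_k\,(5/12-\delta_j)\ge p_k/12>0.$$

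So Lemma 7 applies. Every limit point of $f(y)-Ay-b$ has the form

$$(5/12-D^*)\,(a_1p_1,\ a_2p_2),$$

where $D^*\in[1/3,1/2]$ by Lemma 2(3). Its norm is $|5/12-D^*|/\Theta$, which is at most $1/(12\Theta)=\Delta_*(A)$. Theorem 1 gives the reverse inequality for $\mathsf{dev}(f;A,b)$. ∎

## IV. Examples

**Rank one is attained.** Let $0<a<1/\mathrm e$ and $b_0>0$. By [1, Cor. 1], there is a scalar prior for $Z$ whose conditional median given a Poisson count $s$ is $as+b_0$. Let $\pi$ be a probability vector with positive entries, and put $X=Z\pi$. The posterior depends on $y$ only through $s=\sum_iy_i$, and it is carried by a line. Hence $(as+b_0)\pi$ is a conditional spatial median. The rank bound in Corollary 1 is thus attained in every dimension.

**The norm matters.** Under the separable loss $\sum_i|x_i-m_i|$, a product of the priors in [1] induces an affine Bayes estimator of full rank. Theorem 1 shows that no prior does so under Euclidean distance.

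**Gamma priors are not the closest.** Let $d=2$ and $A=\mathrm{diag}(a,a)$, with $0<a<1$ and $b\ge0$. The prior given by (19) and (22) attains the optimum

$$\mathsf{dev}(f;A,b)=\frac a{12\sqrt2}\approx0.059\,a.$$

Constant functions $q_1,q_2$ in (19) give the product gamma priors with slope $a$. For these, Lemmas 2 and 7 show that $f(y)-Ay$ has the two limit points

$$a\,(q_1-\tfrac13,\ q_2)\qquad\text{and}\qquad a\,(q_1,\ q_2-\tfrac13).$$

Every such prior therefore has $\mathsf{dev}(f;A,b)\ge a\sqrt2/6$, which is four times the optimum.

## V. Conclusion

Under Poisson noise and Euclidean distance loss, the existence result of [1] extends to affine estimators of rank one and to none of higher rank. For two counts, diagonal slopes in $(0,1)$ and nonnegative intercepts, we determined exactly how closely a conditional spatial median can follow an affine map at large counts.

The bounds concern the largest deviation over observations, and they do not give a lower bound on the excess Bayes risk of affine estimators. The best constant for rank $r\ge3$ remains open, as does the description of the norms that admit a full-rank affine Bayes estimator.
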